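\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\he}{\widehat{\eta}}
\newcommand{\hth}{\widehat{\theta}}

\title{Matched pairs can lose the minimax rate that rerandomization attains when outcomes are missing at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency bound for the average treatment effect is the same under simple randomization, rerandomization and matched pairs. This suggests that the design matters little once the analysis adjusts for covariates. We show that, with outcomes missing at random, the design can determine the best possible rate of convergence. Our model has bounded outcomes, covariates uniform on $[0,1]^d$, and response probabilities and outcome regressions of H\"older smoothness $\alpha$ and $\beta$, where $\beta\le\alpha$ and $0<s=\alpha+\beta<d/2$. Rerandomization and stratified rerandomization with fixed design parameters attain the rate $n^{-2s/(2s+d)}$, and no design based on baseline covariates is faster. Under greedy pair matching, the minimax rate is exactly $n^{-3s/(2s+2d)}$, which is polynomially slower. The same rate holds for optimal matching with a strictly concave power of the distance as cost. Minimizing total Euclidean distance also causes a polynomial loss when $d\ge2$. If $\beta>0$ and the proportion of missing outcomes declines within an explicit range of rates, efficient estimation is possible under rerandomization, while no estimator is uniformly root-$n$ consistent under these matched-pair designs. The loss arises because matching rarely puts two nearly identical individuals in the same arm. For greedy and concave-cost matching, giving independent coin flips to a vanishing fraction of individuals restores the optimal rate.
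\end{abstract}

\section{Introduction}
Baseline covariates can be balanced in a randomized experiment in two quite different ways. Rerandomization \citep{morgan2012,li2018} redraws the allocation until a few covariate summaries are similar in the two arms. A matched-pair design \citep{greevy2004,moore2012} pairs similar individuals and treats one member of each pair. With complete outcomes, theory favors the second approach. Pairing minimizes worst-case imbalance over Lipschitz functions \citep{kallus2018}, and a suitable pairing is optimal among stratified designs \citep{bai2022opt}. It also brings unadjusted estimators to the semiparametric efficiency bound \citep{bai2022inf,bai2023}.

With flexible covariate adjustment, the difference appears to vanish. The efficiency bound depends on the design only through its treatment probabilities \citep{armstrong2022,bai2023,rafi2023}. \citet{wangli2024} extended this conclusion to outcomes that are missing at random. They also showed that double machine learning \citep{chernozhukov2018} attains the bound under rerandomization and stratified rerandomization. Their conditions are the usual ones for simple randomization: both nuisance functions are estimated with error $o(n^{-1/4})$. They closed by calling for approximations, possibly along drifting sequences of populations, that reveal differences between designs which first-order theory misses.

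However, a common lower bound does not imply that the designs support equally accurate inference. With complete outcomes, the known treatment probabilities guarantee root-$n$ estimation. With missing outcomes, the response probabilities are unknown, and the attainable rate depends on the smoothness of the nuisance functions. For independent observations, this dependence was studied by \citet{robins2008,robins2009,robins2017}. To our knowledge, it has not been known whether the allocation procedure can change the rate, or whether it can put the efficiency bound out of reach.

In this paper, we show that it can do both. We work in a H\"older model with uniform covariates, in which the response probability is at least as smooth as the outcome regression and the total smoothness $s$ is below $d/2$. First, we give a finite-sample lower bound for every design based on baseline covariates. It depends on the design only through the number of close pairs of individuals who are both treated. Rerandomization and stratified rerandomization attain the best rate that this bound allows. Next, we find the exact minimax rate for a class of matched-pair designs that includes greedy matching and optimal matching with strictly concave power costs. It is polynomially slower. We also prove a polynomial loss for optimal Euclidean matching in dimension $d\ge2$. Then, letting the proportion of missing outcomes vary with $n$, we find a regime in which efficient estimation is possible under rerandomization but uniform root-$n$ estimation is impossible under these matched-pair designs. Finally, we give a small modification of pairing that restores the optimal rate and keeps the first-order gain for the unadjusted estimator with complete outcomes.

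Our lower bounds apply to all estimators. This separates them from the long-standing discussion of attrition in matched pairs, which concerns particular analyses such as dropping incomplete pairs; see \citet{bai2024}. Recent work on the drawbacks of pairing with complete outcomes finds constant-factor losses \citep{hull2026} or slow decay of the excess variance \citep{cytrynbaum2026}, with the root-$n$ rate intact. The closest phenomenon we know of is in variance estimation for nonparametric regression, where equally spaced design points give a slower rate than random ones \citep{wang2008,shen2020}. In our problem the covariates are the same random sample under every design, and only the treatment labels differ. The rate $n^{-2s/(2s+d)}$ for independent data, and the higher-order corrections that attain it, are due to Robins and coauthors. We give a self-contained version because we need its dependence on the amount of missingness.

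Section~\ref{sec:setup} defines the model and the designs. Sections~\ref{sec:reran} and \ref{sec:pairs} treat rerandomization and matched pairs. Section~\ref{sec:eff} turns to efficiency, Section~\ref{sec:repair} gives the modified design, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Supplementary Material.

\section{Notation, designs, and minimax risk}\label{sec:setup}
\subsection{Assumptions and estimand}
There are $n$ individuals, with $n$ even. Individual $i$ has covariates $X_i$, potential outcomes $Y_i(a)$, and potential response indicators $R_i(a)$, for $a=0,1$. We collect these in a vector $W_i$. With treatment $A_i$, we put $Y_i=Y_i(A_i)$ and $R_i=R_i(A_i)$, and we observe $O_i=(R_iY_i,R_i,A_i,X_i)$. The estimand and nuisance functions are
\[
\Delta^*=E[Y(1)-Y(0)],\qquad \kappa_a(x)=E[R(a)\mid X=x],\qquad \eta_a(x)=E[Y(a)\mid X=x].
\]

For $\nu>0$, let $k$ be the largest integer strictly below $\nu$. The H\"older norm $\|g\|_{C^\nu}$ on $[0,1]^d$ is the largest supremum norm of a partial derivative of order at most $k$, plus the largest $(\nu-k)$-H\"older constant of a partial derivative of order $k$. We set $\|g\|_{C^0}=\|g\|_\infty$, with no continuity requirement. Throughout, we fix $L\ge1$ and
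\begin{equation}\label{eq:range}
\alpha>0,\qquad 0\le\beta\le\alpha,\qquad s=\alpha+\beta<d/2.
\end{equation}

\begin{assumption}[Super-population sampling]\label{a1}
The vectors $W_1,\dots,W_n$ are independent and identically distributed, $X$ is uniform on $[0,1]^d$, and $|Y(a)|\le1$.
\end{assumption}

\begin{assumption}[Missing at random]\label{a2}
For $a=0,1$, the variables $R(a)$ and $Y(a)$ are conditionally independent given $X$.
\end{assumption}

\begin{assumption}[Smoothness and amount of missingness]\label{a3}
For $a=0,1$,
\[
0\le1-\kappa_a\le\eps,\qquad \|1-\kappa_a\|_{C^\alpha}\le L\eps,\qquad \|\eta_a\|_{C^\beta}\le L.
\]
\end{assumption}

Let $\cP(\eps)$ be the set of laws satisfying these assumptions. The parameter $\eps=\eps_n\in(0,1/2]$ may be fixed or may vary with $n$. The choice $\beta=0$ places no restriction on the outcome regression beyond boundedness. Since $\beta<d/2$, the outcome regression cannot be estimated uniformly with error $o(n^{-1/4})$, so the model lies outside the setting of \citet[Theorems 5 and 6]{wangli2024}.

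\subsection{Rerandomization and matched pairs}
A \emph{design} is a known conditional law of $(A_1,\dots,A_n)$ given $(X_1,\dots,X_n)$. Given the covariates, the allocation is independent of $W_1,\dots,W_n$. Deterministic designs are allowed.

\emph{Simple randomization} uses independent fair coins. \emph{Rerandomization} repeats it until the Mahalanobis imbalance of a $q$-dimensional vector $X^r$ is below a threshold $t>0$. \emph{Stratified rerandomization} instead generates candidate allocations by balanced permuted blocks within strata. We use these designs as defined by \citet[Sections 2.2 and 5.1]{wangli2024}, with treatment probability $1/2$. The strata form a finite partition of $[0,1]^d$ into sets of positive volume. The vector $X^r$ is a square-integrable function of $X$ whose covariance matrix, or expected within-stratum covariance matrix, is nonsingular. The strata, the block size, $X^r$ and $t$ do not depend on $n$.

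A \emph{matched-pair design} uses the covariates to give each individual $i$ a partner $i^*$. Independent fair coins then select one member of each pair for treatment. We write $\|\cdot\|$ for the Euclidean norm.

\begin{example}[\textbf{Greedy matching}]
Pair the two closest individuals, remove them, and repeat.
\end{example}

\begin{example}[\textbf{Optimal matching}]
Choose the pairing that minimizes $\sum_i\|X_i-X_{i^*}\|^p$, where $0<p\le1$. We call the case $p=1$ optimal Euclidean matching.
\end{example}

For $p\le1$ the cost is a metric. The results of \citet{kallus2018} therefore identify optimal matching as minimizing worst-case imbalance over $p$-H\"older outcome regressions.

Following \citet{holroyd2022}, we call a pairing rule \emph{quasi-stable} if there is a constant $M\ge1$ such that, with probability tending to one,
\begin{equation}\label{eq:stable}
\min\{\|X_i-X_{i^*}\|,\ \|X_j-X_{j^*}\|\}\le M\|X_i-X_j\|\qquad\text{for all } i\ne j.
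\end{equation}
Greedy matching and optimal matching with $p<1$ are quasi-stable (Lemma~\ref{lem:stable}). So are their versions based on the sample Mahalanobis distance, because the sample covariance matrix converges to a multiple of the identity.

\subsection{Minimax risk}
We measure a design $D$ by the smallest half-length of a fixed-length 95\% confidence interval that is valid throughout the model:
\[
\cR_n(D)=\inf\Big\{r:\ \text{some estimator }\widehat\Delta\text{ satisfies }\sup_{P\in\cP(\eps)}P(|\widehat\Delta-\Delta^*|>r)\le0.05\Big\}.
\]
Estimators may be randomized and may use the design and the constants of the model. All our rates belong to the family
\begin{equation}\label{eq:rate}
r_n(\gamma)=\eps\,(\eps\,n^{1+\gamma})^{-s/(2s+\gamma d)},\qquad 1\le\gamma\le2.
\end{equation}
For fixed $\eps$, this is of order $n^{-(1+\gamma)s/(2s+\gamma d)}$. The rate becomes strictly slower as $\gamma$ increases, because $s<d/2$. The symbols $\gtrsim$ and $\asymp$ denote bounds for all large $n$, with constants that do not depend on $n$ or $\eps$.

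\section{Minimax rate under rerandomization}\label{sec:reran}
Let $G_n(h)$ be the number of pairs $i<j$ with $A_i=A_j=1$ and $\|X_i-X_j\|\le h$. Its distribution is known before the experiment begins.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range} and Assumptions~\ref{a1}--\ref{a3}. There are constants $c_0,c_1>0$, depending only on $(d,\alpha,\beta)$, such that for every $n$, $\eps$, design $D$ and $h\in(0,1]$,
\[
P\{\eps h^{2s}G_n(h)\le c_0\}\ge3/4\qquad\text{implies}\qquad \cR_n(D)\ge c_1\,(n^{-1/2}+\eps h^s).
\]
\end{theorem}

To interpret the theorem, consider one arm and a small region of the covariate space. The bias of the complete-case mean there is proportional to the covariance of $\kappa_a$ and $\eta_a$. Oscillations at scale $h$ can contribute a covariance of order $\eps h^s$. In the hardest populations, a single individual in the region reveals nothing about the sign of this covariance. The sign can be learned only by relating one individual's outcome to the response indicator of another in the same arm. Each such pair supplies information of order at most $\eps h^{2s}$.

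\begin{theorem}\label{thm:reran}
Assume \eqref{eq:range} and Assumptions~\ref{a1}--\ref{a3}. Every design satisfies $\cR_n(D)\gtrsim n^{-1/2}+r_n(1)$. Under simple randomization, rerandomization, and stratified rerandomization,
\[
\cR_n(D)\asymp n^{-1/2}+r_n(1)=n^{-1/2}+\eps\,(\eps n^2)^{-s/(2s+d)}.
\]
\end{theorem}

Thus the designs studied by \citet{wangli2024} remain rate-optimal in this model, where their conditions on the nuisance estimators fail. Balancing finitely many summaries does not prevent close neighbors from sharing an arm.

\section{Minimax rate under matched pairs}\label{sec:pairs}
The following is our main result.

\begin{theorem}\label{thm:pairs}
Assume \eqref{eq:range} and Assumptions~\ref{a1}--\ref{a3}. Under any quasi-stable matched-pair design, including greedy matching and optimal matching with $p<1$,
\[
\cR_n(D)\asymp n^{-1/2}+r_n(2)=n^{-1/2}+\eps\,(\eps n^3)^{-s/(2s+2d)}.
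\]
For fixed $\eps$, the minimax rate is therefore $n^{-3s/(2s+2d)}$, compared with $n^{-2s/(2s+d)}$ under rerandomization.
\end{theorem}

Under \eqref{eq:stable}, two close individuals can share an arm only if a third is nearby. This reduces the order of $G_n(h)$ from $n^2h^d$ to at most $n^3h^{2d}$. For the matching upper bound, we construct an estimator that extracts the missing covariance from these rare triples. For fixed $\eps$, matching the accuracy of a rerandomized experiment of size $n$ requires a paired experiment of size of order
\[
n^{4(s+d)/\{3(2s+d)\}}.
\]
The exponent exceeds one throughout \eqref{eq:range} and tends to $4/3$ as $s/d\to0$.

Optimal Euclidean matching need not satisfy \eqref{eq:stable}. It can leave two very close individuals unpaired with each other, but only when they lie almost on the segment between their partners. This happens rarely enough to cause a polynomial loss.

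\begin{theorem}\label{thm:euclid}
Assume \eqref{eq:range}, Assumptions~\ref{a1}--\ref{a3}, and $d\ge2$. Under optimal Euclidean matching,
\[
\cR_n(D)\gtrsim n^{-1/2}+\frac{r_n(\gamma_d)}{\log n},\qquad\text{where }\gamma_d=\frac32-\frac1{2d}>1.
\]
\end{theorem}

\begin{remark}
The lower bounds in Theorems~\ref{thm:lower}--\ref{thm:euclid} also hold in every larger model, for example one with an unknown covariate distribution. Theorem~\ref{thm:euclid} is a lower bound only; we do not prove that its exponent is attained.
\end{remark}

\section{Efficient inference}\label{sec:eff}
Since the covariate distribution is known, the efficient influence function of \citet[Theorem 5]{wangli2024} loses its covariate-only term and becomes
\[
EIF(O_i)=2(2A_i-1)\,\frac{R_i\{Y_i-\eta_{A_i}(X_i)\}}{\kappa_{A_i}(X_i)}.
\]
Given all covariates and assignments, these variables are independent with mean zero. Hence $n^{-1/2}\sum_iEIF(O_i)$ has variance $2\sum_aE[Var\{Y(a)\mid X\}/\kappa_a(X)]$ under every design with $P(A_i=1\mid X_1,\dots,X_n)=1/2$. Whether this common variance can be attained uniformly does depend on the design. Define
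\[
\eps_n^*(\gamma)=n^{-\gamma(d-2s)/\{2(s+\gamma d)\}},
\]
so that
\begin{equation}\label{eq:threshold}
\sqrt n\,r_n(\gamma)=\{\eps_n/\eps_n^*(\gamma)\}^{(s+\gamma d)/(2s+\gamma d)}.
\end{equation}

\begin{theorem}\label{thm:eff}
Assume \eqref{eq:range}, Assumptions~\ref{a1}--\ref{a3}, and $\beta>0$.
\begin{enumerate}
\item[(i)] If $\eps_n/\eps_n^*(1)\to0$, then under simple randomization or rerandomization there is an estimator with
\[
\sqrt n(\widehat\Delta-\Delta^*)=\frac1{\sqrt n}\sum_{i=1}^nEIF(O_i)+o_p(1)
\]
uniformly over $\cP(\eps_n)$.
\item[(ii)] No estimator is uniformly root-$n$ consistent over $\cP(\eps_n)$ in any of the following cases:
\begin{enumerate}
\item[(a)] the design is arbitrary and $\eps_n/\eps_n^*(1)\to\infty$;
\item[(b)] the design is a quasi-stable matched-pair design and $\eps_n/\eps_n^*(2)\to\infty$;
\item[(c)] the design is optimal Euclidean matching, $d\ge2$, and $\eps_n\ge n^\zeta\eps_n^*(\gamma_d)$ for some $\zeta>0$.
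\end{enumerate}
\end{enumerate}
\end{theorem}

The thresholds $\eps_n^*(2)$ and $\eps_n^*(\gamma_d)$ are polynomially smaller than $\eps_n^*(1)$. Between the thresholds, pairing removes the possibility of uniform root-$n$ inference from an experiment that would have been fully efficient under rerandomization. Table~\ref{tab:rates} gives an example.

\begin{table}[ht]
\centering
\caption{Lipschitz nuisance functions ($\alpha=\beta=1$) with $d=8$ covariates. The middle row shows one-sided bounds and omits logarithmic factors.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Design & Minimax risk for fixed $\eps$ & Largest order of $\eps_n$ allowing root-$n$\\
\midrule
Rerandomization & $n^{-1/3}$ & $n^{-1/5}$\\
Euclidean matching & at least $n^{-39/124}$ & at most $n^{-23/108}$\\
Greedy matching & $n^{-3/10}$ & $n^{-2/9}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Restoring the optimal rate}\label{sec:repair}
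The individuals who matter for Theorem~\ref{thm:lower} are a small part of the sample. This suggests the following \emph{relaxed matched-pair design}. First, assign the first $2\lceil n/\log n\rceil$ individuals by independent fair coins. Second, pair the others by a quasi-stable rule that uses only their covariates. Third, use two independent fair coins in every pair whose members are within distance $n^{-1/d}/\log n$, and randomize the remaining pairs as usual. The design does not depend on $\alpha$, $\beta$ or $\eps$.

\begin{theorem}\label{thm:repair}
Assume \eqref{eq:range} and Assumptions~\ref{a1}--\ref{a3}. The relaxed matched-pair design has the optimal rate $\cR_n(D)\asymp n^{-1/2}+r_n(1)$. Moreover, if $\beta>0$ and no outcomes are missing, the unadjusted estimator $\widehat\Delta^{\rm u}=2n^{-1}\sum_i(2A_i-1)Y_i$ is unbiased and
\begin{equation}\label{eq:hahn}
n\,Var(\widehat\Delta^{\rm u})\to Var\{\eta_1(X)-\eta_0(X)\}+2\sum_{a=0}^1E[Var\{Y(a)\mid X\}].
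\end{equation}
This is the same limit as under quasi-stable matching. No design with $P(A_i=1\mid X_1,\dots,X_n)=1/2$ gives this estimator a smaller one.
\end{theorem}

\section{Discussion}\label{sec:disc}
Efficiency bounds do not settle the choice of design when outcomes may be missing. Comparing treatments calls for similar individuals in opposite arms, whereas correcting for nonresponse calls for similar individuals in the same arm. In our model, rerandomization supplies enough of the latter and the matched-pair designs above do not. Theorem~\ref{thm:repair} shows that one design can meet both needs.

These are worst-case results. The differences between exponents can be modest, and our estimators are constructed to establish rates: they use the smoothness indices and the uniform covariate distribution. We have not treated $\beta>\alpha$ or found the exact rate under optimal Euclidean matching. We also claim no loss for matching with squared distance or other powers $p>1$. Such costs favor breaking up a very close pair that lies between the members of a longer pair, so our counting arguments do not apply.

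\appendix
\section*{Supplementary Material}
\section{Proofs}
Constants $c$ and $C$ may change between occurrences. All $O_p$ and $o_p$ statements are uniform over $\cP(\eps)$. Integrals and the norms $\|\cdot\|_r$ refer to Lebesgue measure on $[0,1]^d$.

Two reductions will be used after the proof of Theorem~\ref{thm:lower}. First, we may assume $\eps\ge n^{-1/2}$. Indeed, both $\cP(\eps)$ and $r_n(\gamma)$ increase with $\eps$, and $r_n(\gamma)=o(n^{-1/2})$ at $\eps=n^{-1/2}$. Also, Theorem~\ref{thm:lower} with small $h$ gives $\cR_n(D)\ge c_1n^{-1/2}$ for every $\eps$. Second, we may assume that a quasi-stable rule always satisfies \eqref{eq:stable}. Replacing it by greedy matching on the exceptional event changes all probabilities by $o(1)$.

\subsection{Lower bounds}
\subsubsection{Lemmas}
The first lemma is the elementary observation behind the notion of quasi-stability in \citet{holroyd2022}.

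\begin{lemma}\label{lem:stable}
Greedy matching satisfies \eqref{eq:stable} with $M=1$. Optimal matching with $p<1$ satisfies it with $M=\{2/(2-2^p)\}^{1/p}$.
\end{lemma}
\begin{proof}
We may assume $j\ne i^*$. Under greedy matching, suppose that $i$ is paired before $j$. Then $j$ was available at that time, so $\|X_i-X_{i^*}\|\le\|X_i-X_j\|$.

Under optimal matching, let $x\le y$ be the two partner distances and let $e=\|X_i-X_j\|$. Comparison with the pairs $\{i,j\}$ and $\{i^*,j^*\}$ gives
\[
x^p+y^p\le e^p+(x+y+e)^p\le2e^p+(x+y)^p.
\]
Since $y^p-(x+y)^p$ is nondecreasing in $y$, we obtain $(2-2^p)x^p\le2e^p$.
\end{proof}

From now on, $\ell$ is the power of $1/2$ with $1\le n\ell^d<2^d$.

\begin{lemma}\label{lem:longest}
Under optimal Euclidean matching, with probability tending to one, every pair has length at most $\Lambda_n=Cn^{-1/d}(\log n)^{2/d}$.
\end{lemma}
\begin{proof}
Call a dyadic cube of side $\ell$ good if it contains exactly one sample point and that point lies in the concentric cube of side $\ell/3$. Under a Poisson process of intensity $n$, these cubes are good independently, each with probability at least $c$. Group them into dyadic cubes with between $C_1\log n$ and $2^dC_1\log n$ members. The probability that some group has no good member is at most $n^{1-cC_1}$. Conditioning on exactly $n$ points multiplies this bound by at most $C\sqrt n$. Take $C_1$ large. Then, with probability tending to one, every location is within $\rho=C(n^{-1}\log n)^{1/d}$ of a sample point whose distance to all other sample points is at least $\ell/3$.

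On this event, let $\{x,x'\}$ be a longest pair, with length $\Lambda$ and midpoint $o$. We may assume $\Lambda>2\rho$. Choose a sample point $y$ as above with $\|y-o\|\le\rho$. It differs from $x$ and $x'$. Let $y'$ be its partner, and put $e=\|y-y'\|\in[\ell/3,\Lambda]$. Comparing with both other pairings of these four points gives
\[
2(\Lambda+e)\le\|x-y\|+\|x'-y\|+\|x-y'\|+\|x'-y'\|.
\]
For every $z$, we have $\|x-z\|^2+\|x'-z\|^2=\Lambda^2/2+2\|z-o\|^2$. The Cauchy--Schwarz inequality therefore yields
\[
(\Lambda+e)^2\le\Lambda^2+2\rho^2+2(\rho+e)^2,
\]
that is, $2\Lambda e\le e^2+4\rho e+4\rho^2$. Since $\ell/3\le e\le\Lambda$, it follows that $\Lambda\le4\rho+12\rho^2/\ell\le\Lambda_n$.
\end{proof}

\begin{lemma}\label{lem:count}
For all large $n$ and every $h\in(0,1]$, each of the following bounds holds with probability at least $3/4$:
\begin{enumerate}
\item[(i)] $G_n(h)\le Cn^2h^d$ under any design;
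\item[(ii)] $G_n(h)\le Cn^3h^{2d}$ under quasi-stable matching;
\item[(iii)] $G_n(h)\le Cn^{1+\gamma_d}h^{\gamma_dd}(\log n)^4$ under optimal Euclidean matching with $d\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we bound $G_n(h)$ by a count whose expectation has the stated order, and then apply Markov's inequality. For (i), count all pairs within distance $h$. For (ii), two treated individuals are not partners. If they are within distance $h$, then by \eqref{eq:stable} one of them is within $Mh$ of a third individual. The expected number of such triples is at most $Cn^3h^{2d}$.

For (iii), work on the event of Lemma~\ref{lem:longest}. Suppose that $i$ and $j$ are within distance $h$ and are not partners. Put $y=X_{i^*}-X_i$ and $z=X_{j^*}-X_j$. Optimality gives
\[
\|y\|+\|z\|\le h+\|X_{i^*}-X_{j^*}\|\le2h+\|y-z\|.
\]
Let $\Omega$ be the set of $(y,z)$ that satisfy the outer inequality and $\|y\|,\|z\|\le\Lambda_n$. To bound its volume, assume by symmetry that $r=\|y\|\le\|z\|$. If $\vartheta$ is the angle between $y$ and $-z$, then
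\[
2h\ge\frac{2\|y\|\|z\|(1-\cos\vartheta)}{\|y\|+\|z\|+\|y-z\|}\ge\frac r2(1-\cos\vartheta)\ge c\,r\vartheta^2.
\]
Given $z$ and $r$, the possible directions of $y$ thus have measure at most $C(h/r)^{(d-1)/2}$. Hence
\[
\operatorname{vol}(\Omega)\le C\Lambda_n^d\int_0^{\Lambda_n}r^{d-1}(h/r)^{(d-1)/2}\,dr\le Ch^{(d-1)/2}\Lambda_n^{(3d+1)/2}.
\]
Count the quadruples $(i,j,k,l)$ of distinct indices with $\|X_i-X_j\|\le h$ and $(X_k-X_i,X_l-X_j)\in\Omega$. Their expected number is at most
\[
Cn^4h^d\operatorname{vol}(\Omega)\le Cn^{(5d-1)/(2d)}h^{(3d-1)/2}(\log n)^{3+1/d}.
\]
This proves (iii), since $1+\gamma_d=(5d-1)/(2d)$ and $\gamma_dd=(3d-1)/2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
We compare two mixtures, as in \citet{birge1995} and \citet{robins2009}. The comparison is made conditionally on all covariates and assignments, whose joint law is the same throughout the model. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products, and total variation distance is at most $H$. In all laws below, $R(0)=1$, $Y(0)=0$ and $Y(1)\in\{-1,1\}$.

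\emph{The parametric term.} Take $R(1)=1$ and $\eta_1=\pm cn^{-1/2}$. For small $c$, the two laws of the data are within total variation distance $1/2$ under any design. Hence $\cR_n(D)\ge cn^{-1/2}$.

\emph{The mixtures.} Partition $[0,1]^d$ into cubes of side $b=1/\lceil\sqrt d/h\rceil$. Their diameter is at most $h$, and $b\ge h/(2\sqrt d)$. Fix a nonzero smooth function $\phi$ supported in the interior of the unit cube, with $|\phi|\le1/8$, that changes sign under $x_1\mapsto1-x_1$. Let $\phi_j(x)=\phi\{(x-z_j)/b\}$, where $z_j$ is the lower corner of cube $j$. Put $\bar\kappa=1-\eps/2$. For signs $\sigma$ and $\lambda_j$, define on cube $j$
\[
\kappa_1=\bar\kappa+\sigma\lambda_j\eps b^\alpha\phi_j,\qquad \eta_1=\lambda_jb^\beta\phi_j/\kappa_1.
\]
On each cube, $\eta_1$ is $b^\beta$ times a rescaling of one of the compactly supported functions $\pm\phi/(\bar\kappa\pm\eps b^\alpha\phi)$. Their derivatives up to any fixed order can be made uniformly small by multiplying $\phi$ by a small constant. With such a choice, depending only on $(d,\alpha,\beta)$, all these laws belong to $\cP(\eps)$. Moreover,
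\[
\eta_1=\frac{\lambda_jb^\beta\bar\kappa\phi_j-\sigma\eps b^s\phi_j^2}{\bar\kappa^2-\eps^2b^{2\alpha}\phi_j^2}.
\]
The part containing $\lambda_j$ integrates to zero by antisymmetry. Thus $\Delta^*=-\sigma\theta$, where $\theta\ge\eps b^s\int\phi^2$ does not depend on the signs. For each $\sigma$, mix over independent fair signs $\lambda_j$. Given the covariates and assignments, each mixture is a product over the cubes.

\emph{One cube.} Suppose that cube $j$ contains $k$ treated individuals. Their responses are described by $Z_i=R_iY_i\in\{-1,0,1\}$. Let $P_0$ give probability $\eps/2$ to $0$ and $\bar\kappa/2$ to each of $\pm1$. With respect to $P_0$, the density of $Z_i$ is $1+\lambda_j(\sigma f_i+g_i)$, where
\[
f_i(z)=\eps b^\alpha\phi_j(X_i)\Big\{\frac{I(z\ne0)}{\bar\kappa}-\frac{2I(z=0)}\eps\Big\},\qquad g_i(z)=\frac{z\,b^\beta\phi_j(X_i)}{\bar\kappa}.
\]
The functions $1,f_i,g_i$ are orthogonal under $P_0$, and
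\[
E_0f_i^2\le\eps b^{2\alpha},\qquad E_0g_i^2\le b^{2\beta},\qquad |f_i|+|g_i|\le b^\beta/2.
\]
The two mixtures in this cube have densities $q_\sigma=\frac12\sum_{\lambda=\pm1}\prod_i\{1+\lambda(\sigma f_i+g_i)\}$. We claim that
\begin{equation}\label{eq:hell}
H^2(q_+,q_-)\le C\binom k2\eps b^{2s}.
\end{equation}
If $k\le1$, the mixtures are equal. If $k\ge2$ and $kb^{2\beta}>1$, convexity and subadditivity give
\[
H^2(q_+,q_-)\le2k\eps b^{2\alpha}\le2k^2\eps b^{2s}.
\]
If $k\ge2$ and $kb^{2\beta}\le1$, the inequality of arithmetic and geometric means gives $q_\sigma\ge(1-b^{2\beta}/4)^{k/2}\ge1/2$. Expanding the products shows that
\[
q_+-q_-=2\sum_{\mathcal I,\mathcal J}\ \prod_{i\in\mathcal I}f_i\prod_{i\in\mathcal J}g_i,
\]
where the sum is over disjoint sets $\mathcal I,\mathcal J$ that both have odd size. The summands are orthogonal, and both sets are nonempty. Therefore
\[
E_0(q_+-q_-)^2\le4k^2\eps b^{2s}(1+2b^{2\beta})^k\le Ck^2\eps b^{2s}.
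\]
This proves \eqref{eq:hell} in all cases.

\emph{Conclusion.} Summing over the cubes bounds the conditional squared Hellinger distance by $C\eps h^{2s}G_n(h)$. Under the hypothesis of the theorem, the total variation distance between the full mixtures is at most $1/4+\sqrt{Cc_0}$, which is at most $1/2$ for small $c_0$. Every estimator then has error at least $\theta$ with probability at least $1/4$ under some law in the model. Hence $\cR_n(D)\ge\theta\ge c\eps h^s$. Together with the parametric bound, this proves the theorem. \qed

\subsubsection{Proof of Theorem~\ref{thm:euclid} and of the lower bounds in Theorems~\ref{thm:reran} and \ref{thm:pairs}}
For $\gamma=1$ and $\gamma=2$, take $h=c(\eps n^{1+\gamma})^{-1/(2s+\gamma d)}$ with $c$ small. Lemma~\ref{lem:count}(i) and (ii) verify the hypothesis of Theorem~\ref{thm:lower}, and $\eps h^s\asymp r_n(\gamma)$. For optimal Euclidean matching, take $h=c\{\eps n^{1+\gamma_d}(\log n)^4\}^{-1/(2s+\gamma_dd)}$ and use Lemma~\ref{lem:count}(iii). Since $4s<2s+\gamma_dd$, we have $\eps h^s\gtrsim r_n(\gamma_d)/\log n$. \qed

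\subsection{Upper bounds}
We estimate the two arm means separately. Fix an arm $a$, and write $\kappa=\kappa_a$, $\eta=\eta_a$ and $\mu=\int\eta$. Put
\[
\delta_\kappa=\eps(n\eps)^{-\alpha/(2\alpha+d)},\qquad \delta_\eta=n^{-\beta/(2\beta+d)},\qquad h_1=(\eps n^2)^{-1/(2s+d)}.
\]
Then $r_n(1)^2=\eps^2h_1^{2s}=\eps/(n^2h_1^d)$.

A polynomial will always have total degree at most $\lceil\alpha\rceil$. Let $K_j$ be the orthogonal projection onto functions that are polynomial on each dyadic cube of side $2^{-j}$. Its kernel $K_j(x,y)$ is bounded by $C2^{jd}$ and vanishes unless $x$ and $y$ lie in the same cube. In particular, the $K_j$ are uniformly bounded on every $L_r$. Taylor's theorem gives
\begin{equation}\label{eq:approx}
\|g-K_jg\|_\infty\le C2^{-j\nu}\|g\|_{C^\nu},\qquad 0\le\nu\le\alpha.
\end{equation}

\subsubsection{Lemmas}
\begin{lemma}[Initial estimators]\label{lem:pilot}
Let $\cE'$ be a known set that fills at least a fraction $c$ of every dyadic cube of side at least $C\ell$. Suppose that the vectors $(\omega_k,X_k,R_k,Y_k)$ are independent, with
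\[
0\le\omega_k\le C/n,\qquad \sum_kE[\omega_kg(X_k)]=\int_{\cE'}g\quad\text{for all bounded }g.
\]
Suppose also that, given $(\omega_k,X_k)$ with $\omega_k>0$, the pair $(R_k,Y_k)$ has the law of $(R(a),Y(a))$ given $X=X_k$. Then the data $(\omega_k,X_k,R_k,R_kY_k)$ with $\omega_k>0$ yield estimators satisfying
\begin{gather*}
0\le1-\hk\le\eps,\qquad \|1-\hk\|_{C^\alpha}\le L\eps,\qquad \|\he\|_{C^\beta}\le C,\\
E\|\hk-\kappa\|_6\le C\delta_\kappa,\qquad E\|\he-\eta\|_2\le C\delta_\eta.
\end{gather*}
\end{lemma}
\begin{proof}
Let $(F,f,\tau,\nu)$ be $(1-R,1-\kappa,\eps,\alpha)$ or, when $\beta>0$, $(RY,\kappa\eta,1,\beta)$. In both cases, $|F|\le1$, $E[F\mid X]=f(X)$, $E[|F|\mid X]\le\tau$ and $\|f\|_{C^\nu}\le C\tau$. Choose a dyadic side $b\asymp(n\tau)^{-1/(2\nu+d)}$. Then $b/\ell\to\infty$ and $n\tau b^d\ge c$.

On each dyadic cube of side $b$, let $G(x,y)$ be the kernel of polynomial least squares with respect to Lebesgue measure on the intersection of the cube with $\cE'$. After rescaling, the Gram matrices have eigenvalues bounded away from zero. Indeed, by compactness, $\operatorname{vol}\{|g|\le z\}\to0$ as $z\downarrow0$, uniformly over polynomials $g$ with $\|g\|_2=1$. Hence $|G|\le Cb^{-d}$.

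The estimator $\widetilde f(x)=\sum_k\omega_kG(x,X_k)F_k$ has bias at most $C\tau b^\nu$, because $G$ reproduces polynomials. For $r=2$ and $r=6$, the absolute $r$th moments of its summands add to at most $C\tau(nb^d)^{1-r}$. Rosenthal's inequality gives
\[
E|\widetilde f(x)-E\widetilde f(x)|^6\le C\Big\{\Big(\frac{\tau}{nb^d}\Big)^3+\frac{\tau}{(nb^d)^5}\Big\}\le C\Big(\frac\tau{nb^d}\Big)^3.
\]
Thus $E\|\widetilde f-f\|_6\le C\tau(n\tau)^{-\nu/(2\nu+d)}$.

The class of possible functions $f$ is totally bounded in $L_6$. Replace $\widetilde f$ by the nearest member $\widehat f$ of a finite $n^{-1}$-net of this class. This preserves the order of the error. The first case defines $1-\hk$. In the second, put $\he=\widehat f/\hk$ and use $\hk\ge1/2$ and $\delta_\kappa\le\delta_\eta$. If $\beta=0$, take $\he=0$.
\end{proof}

In the rest of the proofs we condition on the initial estimators. We work on the event that $\|\hk-\kappa\|_6\le B\delta_\kappa$ and $\|\he-\eta\|_2\le B\delta_\eta$, and allow constants to depend on $B$. This event has probability at least $1-C/B$, which suffices for $O_p$ and $o_p$ conclusions.

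For an individual in arm $a$ who is independent of the initial estimators, define
\[
U=\frac{R\{Y-\he(X)\}}{\hk(X)},\qquad V=1-\frac R{\hk(X)}.
\]
Their regression functions are $v=1-\kappa/\hk$ for $V$ and $u=(1-v)(\eta-\he)$ for $U$. Since $\beta\le\alpha$, Lemma~\ref{lem:pilot} gives
\begin{equation}\label{eq:uv}
\begin{gathered}
|U|\le C,\qquad \|u\|_{C^\beta}\le C,\qquad \|u\|_2\le C\delta_\eta,\\
E[V^2\mid X]\le3\eps,\qquad \|v\|_{C^\alpha}\le C\eps,\qquad \|v\|_6\le C\delta_\kappa.
\end{gathered}
\end{equation}

\begin{lemma}[Expansions]\label{lem:expand}
For every measurable set $\cE\subset[0,1]^d$,
\[
\Big|\int_\cE(\eta-\he-u-uv)\Big|\le Cr_n(2),\qquad \Big|\int_\cE(\eta-\he-u-uv-uv^2)\Big|\le Cr_n(1).
\]
\end{lemma}
\begin{proof}
The integrands equal $(\eta-\he)v^k$ with $k=2$ and $k=3$. By the Cauchy--Schwarz inequality and $\alpha/(2\alpha+d)<1/2$, their integrals are at most
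\[
C\delta_\eta\delta_\kappa^k\le C\eps n^{-e_k},\qquad e_k=\frac{k\alpha}{2\alpha+d}+\frac\beta{2\beta+d}.
\]
Also, $r_n(\gamma)\ge\eps n^{-(1+\gamma)s/(2s+\gamma d)}$. We have $e_3\ge(3\alpha+\beta)/(2s+d)\ge2s/(2s+d)$, which proves the second bound. For fixed $s$, the exponent $e_2$ is concave in $\alpha\in[s/2,s]$. Its endpoint values are $3s/(2s+2d)$ and $2s/(2s+d)$, and the first is smaller. Hence $e_2\ge3s/(2s+2d)$, which proves the first bound.
\end{proof}

For a fold $\mathcal I_k$ of a simple randomized sample, write
\[
\bbP_k[F]=\frac2{|\mathcal I_k|}\sum_{i\in\mathcal I_k}I(A_i=a)F_i,\qquad \widehat v_{k,j}(x)=\bbP_k[K_j(x,X)V].
\]
The function $\widehat v_{k,j}$ has mean $K_jv$ and pointwise variance at most $C\eps2^{jd}/|\mathcal I_k|$. The truncation in the next lemma follows ideas of \citet{kerkyacharian1996} and \citet{robins2008}. Separate folds for separate factors are used as in \citet{newey2018}.

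\begin{lemma}[The cubic term]\label{lem:cubic}
Suppose that a simple randomized sample of size at least $n/\log n$ is independent of the initial estimators. For any known set $\cE$, it yields an estimator $\hth_3$ of $\int_\cE uv^2$ with root mean squared error $o\{n^{-1/2}+r_n(1)\}$.
\end{lemma}
\begin{proof}
Split the sample into three nearly equal folds. Choose $j_0$ with $2^{-j_0}\asymp(n\eps)^{-1/(2\alpha+d)}$. Define the orthogonal projections $\Pi_{j_0}=K_{j_0}$ and $\Pi_j=K_j-K_{j-1}$ for $j>j_0$. Put $w_j=\Pi_jv$ and $\widehat w_{k,j}(x)=\bbP_k[\Pi_j(x,X)V]$. By \eqref{eq:approx} and \eqref{eq:uv}, we have $v=\sum_{j\ge j_0}w_j$ and $\|w_j\|_4\le C\eps2^{-\alpha j}$. Since $\eps^22^{-2\alpha j}\le C\eps2^{jd}/n$ for $j\ge j_0$,
\begin{equation}\label{eq:second}
\big\|E[\widehat w_{k,j}^2(\cdot)]\big\|_2\le C\eps2^{jd}n^{-1}\log n.
\end{equation}
Let $\xi=s/(2s+d)$, choose $J^*$ with $2^{-J^*}\asymp h_1n^{-(1-\xi)/d}$, and define
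\[
\hth_3=\sum_{\substack{j,j'\ge j_0\\ j+j'\le J^*}}\bbP_1\big[I_\cE(X)\,U\,\widehat w_{2,j}(X)\,\widehat w_{3,j'}(X)\big].
\]

The bias is at most
\[
\|u\|_2\sum_{j+j'>J^*}\|w_j\|_4\|w_{j'}\|_4\le C\delta_\eta\eps^2h_1^\alpha n^{-(1-\xi)\alpha/d}\log n.
\]
We have $\delta_\eta h_1^{-\beta}\le n^{\beta/(2s+d)}$ and $(1-\xi)\alpha/d>\beta/(2s+d)$. The bias is therefore $o(\eps h_1^s)=o\{r_n(1)\}$.

For the variance, consider one summand, and assume by symmetry that $j'\le j$. Its conditional mean given folds 2 and 3 is $\bbP_2[V\,\Pi_j(I_\cE u\widehat w_{3,j'})(X)]$. Its conditional mean given fold 3 is $\bbP_3[V\,\Pi_{j'}(I_\cE uw_j)(X)]$. By the law of total variance and \eqref{eq:second}, its variance is at most
\begin{align*}
&\frac{C\log n}n\Big\{E\|\widehat w_{2,j}\widehat w_{3,j'}\|_2^2+\eps E\|\widehat w_{3,j'}\|_2^2+\eps\|w_j\|_2^2\Big\}\\
&\qquad\le C(\log n)^3\Big\{\frac{\eps^22^{J^*d}}{n^3}+\frac{\eps^22^{J^*d/2}}{n^2}+\frac{\delta_\kappa^2}n\Big\}\\
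&\qquad\le C(\log n)^3\Big\{n^{-\xi}r_n(1)^2+n^{-\xi/2}n^{-1/2}r_n(1)+n^{-2\alpha/(2\alpha+d)}n^{-1}\Big\}.
\end{align*}
There are $O\{(\log n)^2\}$ summands. Adding their standard deviations proves the lemma.
\end{proof}

Under quasi-stable matching, the closer two individuals are, the less often they share an arm. We therefore need a kernel that vanishes near the diagonal but has the same order of bias as a projection.

\begin{lemma}[A kernel that avoids the diagonal]\label{lem:kernel}
For every dyadic $h\le1$, there is a kernel $\widetilde K_h$, bounded by $Ch^{-d}$, that vanishes unless $x$ and $y$ lie in the same dyadic cube of side $h$ and $\|x-y\|\ge h/6$. For every union $\cE$ of such cubes,
\[
\Big|\int_\cE u\,\widetilde K_hv-\int_\cE uv\Big|\le C\eps h^s.
\]
\end{lemma}
\begin{proof}
Cut the unit cube into six equal slabs $B_1,\dots,B_6$ along the first coordinate. Let $\psi$ be the vector of monomials, and put $\Gamma_i=\int_{B_i}\psi\psi^\top$. When $i\ne j$ have the same parity, let $k$ be the third index of that parity, and set
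\[
\widetilde K(x,y)=\tfrac12\,\psi(x)^\top\Gamma_i^{-1}(\Gamma_i+\Gamma_j-\Gamma_k)\Gamma_j^{-1}\psi(y),\qquad x\in B_i,\ y\in B_j.
\]
Set $\widetilde K=0$ elsewhere. This kernel is bounded and symmetric, and it vanishes when $\|x-y\|<1/6$. For $x\in B_i$, adding the contributions of $B_j$ and $B_k$ gives $\int\widetilde K(x,y)\psi(y)^\top dy=\psi(x)^\top$. Thus it reproduces polynomials.

Define $\widetilde K_h$ by rescaling $\widetilde K$ to each cube of side $h$ and multiplying by $h^{-d}$. On such a cube, let $\bar u$ and $\bar v$ be the polynomial projections of $u$ and $v$. Symmetry and reproduction give
\[
\int u\,(\widetilde K_h-\mathrm{Id})v=\int(u-\bar u)(\widetilde K_h-\mathrm{Id})(v-\bar v),
\]
with both integrals taken over the cube. By \eqref{eq:approx} and \eqref{eq:uv}, this is at most $C\eps h^{s+d}$ in absolute value. Sum over the cubes.
\end{proof}

\subsubsection{Proof of the upper bound in Theorem~\ref{thm:reran}}
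\emph{Simple randomization.} Split the sample into four nearly equal folds $\mathcal I_0,\dots,\mathcal I_3$. Apply Lemma~\ref{lem:pilot} to fold 0, with $\cE'=[0,1]^d$ and $\omega_i=2I(A_i=a)/|\mathcal I_0|$. Choose $J$ with $2^{-J}\asymp h_1$, and define
\[
\widehat\mu=\int\he+\bbP_1[U]+\bbP_1[U\widehat v_{2,J}(X)]+\hth_3,
\]
where $\hth_3$ comes from Lemma~\ref{lem:cubic}, applied to folds 1--3 with $\cE=[0,1]^d$.

Let $U^*=R\{Y-\eta(X)\}/\kappa(X)$. The variable $\bbP_1[U-U^*]$ has mean $\int u$ and variance at most $C\delta_\eta^2/n$. The third term of $\widehat\mu$ has mean $\int uK_Jv$, and
\[
\Big|\int uK_Jv-\int uv\Big|=\Big|\int(u-K_Ju)(v-K_Jv)\Big|\le C\eps h_1^s=Cr_n(1).
\]
Its conditional mean given fold 2 is $\bbP_2[V\,K_Ju(X)]$. Its variance is therefore at most
\[
\frac Cn\Big\{\frac{\eps}{nh_1^d}+\|v\|_2^2+\eps\|u\|_2^2\Big\}\le C\{r_n(1)^2+\delta_\eta^2/n\}.
\]
Lemmas~\ref{lem:expand} and \ref{lem:cubic} now give
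\begin{equation}\label{eq:linear}
\widehat\mu-\mu=\bbP_1[U^*]+O_p\{r_n(1)+n^{-1/2}\delta_\eta\}+o_p(n^{-1/2}).
\end{equation}
Since $\bbP_1[U^*]=O_p(n^{-1/2})$, this proves the upper bound.

\emph{Rerandomization.} Let $p_n$ be the conditional probability, given the covariates, that a candidate allocation is accepted. For both rerandomization designs, $p_n$ converges in probability to $p_0=P(\chi_q^2<t)>0$ \citep[Supplementary Material B.1.1 and B.2.1]{wangli2024}. This convergence is uniform over the model, because the covariate law is fixed. For every event $\mathcal F$,
\begin{equation}\label{eq:transfer}
P_{\rm accepted}(\mathcal F)\le P(p_n<p_0/2)+2p_0^{-1}P_{\rm candidate}(\mathcal F).
\end{equation}
Hence uniform $O_p$ and $o_p$ statements pass from the candidate design to the rerandomized design.

\emph{Stratification.} It remains to treat permuted blocks of size $k$ as the candidate design. Given the stratum labels, the first individuals of the blocks are independent draws from their strata, and their treatments are independent fair coins. Generate $\lfloor n/(2k)\rfloor$ new independent stratum labels from the known stratum probabilities. For each new label, take the first individual of the next unused block in that stratum. By the law of large numbers, there are enough blocks with probability tending to one. The selected data are thus within total variation distance $o(1)$ of a simple randomized sample of size $\lfloor n/(2k)\rfloor$. Apply the estimator above to them, and then use \eqref{eq:transfer}. \qed

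\subsubsection{Proof of the upper bound in Theorem~\ref{thm:pairs}}
Ordinary sample splitting does not give independent folds here, because the pairing depends on all covariates. We use instead small configurations whose pairing is forced by \eqref{eq:stable}.

\emph{Step 1: isolated cubes.} Fix an integer $N_0>M\sqrt d$ and a power of two $T\ge12N_0$. For a dyadic cube $Q$ of side $\ell$, let $Q^+$ be the intersection of $[0,1]^d$ with the concentric cube of side $(2N_0+1)\ell$. Call $Q$ \emph{$k$-isolated} if it contains exactly $k$ individuals and $Q^+\setminus Q$ contains none. When $k$ is even, these individuals are paired among themselves. Otherwise, at least two of them would have partners at distance at least $N_0\ell>M\sqrt d\,\ell$, contrary to \eqref{eq:stable}.

Divide the cubes into $T^d$ classes according to their grid coordinates modulo $T$. Let $\cE$ be the union of one class. Since the number of classes is fixed, it suffices to estimate $\int_\cE\eta$. Let $\cE'$ be the union of the class whose first residue differs by $T/2$ and whose other residues are the same. The sets $Q^+$, for $Q\subset\cE\cup\cE'$, are disjoint. Their union $\mathcal N$ has volume at most $2\{(2N_0+1)/T\}^d\le1/2$.

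\emph{Step 2: comparison with a Poisson process.} Our estimator will use the covariates in $\mathcal N$, together with the treatments and responses of pairs that are forced by those covariates. Its conditional distribution given the sample points in $\mathcal N$ is therefore determined by those points alone.

The sample points in $\mathcal N$ have a bounded likelihood ratio with respect to a Poisson process of intensity $n$ on $\mathcal N$. Indeed, if $w=\operatorname{vol}(\mathcal N)$, then on configurations of $k$ points the ratio is
\[
\frac{P[\mathrm{Poisson}\{n(1-w)\}=n-k]}{P\{\mathrm{Poisson}(n)=n\}}\le C
\]
by Stirling's formula. It is thus enough to prove an $O_p$ bound when the points form this Poisson process and the forced pairs receive independent coins. The data from different sets $Q^+$ are then independent. The cube $Q$ is $k$-isolated with the known probability
\[
\pi_{Q,k}=e^{-n\operatorname{vol}(Q^+)}(n\ell^d)^k/k!,
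\]
which is bounded away from zero for $k=2,4$. Given this event, its points are independent and uniform on $Q$.

\emph{Step 3: initial estimators and the linear term.} In each 2-isolated cube, select one of the two individuals at random, and call it $i(Q)$. Define
\[
\omega_Q=2\ell^d\pi_{Q,2}^{-1}\,I\{Q\text{ is 2-isolated},\ A_{i(Q)}=a\}.
\]
Then $\omega_Q\le C/n$ and $E[\omega_Qg(X_{i(Q)})]=\int_Qg$. The set $\cE'$ fills a fraction $T^{-d}$ of every dyadic cube of side at least $T\ell$. Lemma~\ref{lem:pilot}, applied to the cubes of $\cE'$, therefore gives initial estimators that are independent of the data from the cubes of $\cE$. The estimator
\[
\hth_1=\sum_{Q\subset\cE}\omega_QU_{i(Q)}
\]
has mean $\int_\cE u$ and variance at most $C/n$.

\emph{Step 4: the quadratic term.} Choose a dyadic $h\le\ell$ with
\[
h\asymp\min\{(\eps n^3)^{-1/(2s+2d)},\ \ell\}.
\]
Cut each $Q$ into four equal slabs along the first coordinate. In a 4-isolated cube, call an ordering $(i,j,k,l)$ of its individuals \emph{admissible} if:
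\begin{enumerate}
\item[(a)] $X_k$ lies in the same dyadic cube of side $h/T$ as $X_j$;
\item[(b)] the slab numbers of $X_l$ and $X_j$ differ by exactly two.
\end{enumerate}
Suppose that the ordering is admissible and $\widetilde K_h(X_i,X_j)\ne0$. Then $\|X_j-X_k\|<h/(12M)$, while $\|X_i-X_j\|\ge h/6$ and $\|X_l-X_j\|\ge h/4$. Every distance between $\{X_j,X_k\}$ and $\{X_i,X_l\}$ therefore exceeds $M\|X_j-X_k\|$. By \eqref{eq:stable}, the pairs must be $\{j,k\}$ and $\{i,l\}$. In particular, $A_i=A_j=a$ has conditional probability $1/4$. Define
\[
\hth_2=\sum_{\substack{Q\subset\cE\\ Q\text{ is 4-isolated}}}\frac{2T^d\ell^{3d}}{3\pi_{Q,4}h^d}\sum_{(i,j,k,l)\text{ admissible}}\widetilde K_h(X_i,X_j)\,I(A_i=A_j=a)\,U_iV_j.
\]

There are 24 orderings. Given $X_i$ and $X_j$, conditions (a) and (b) hold independently, with probabilities $\{h/(T\ell)\}^d$ and $1/4$. Given that $Q$ is 4-isolated, the inner sum thus has mean
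\[
24\Big(\frac h{T\ell}\Big)^d\cdot\frac14\cdot\frac14\cdot\ell^{-2d}\int_Qu\,\widetilde K_hv.
\]
Hence $E\hth_2=\int_\cE u\,\widetilde K_hv$. By Lemma~\ref{lem:kernel}, this is within $C\eps h^s\le Cr_n(2)$ of $\int_\cE uv$.

A summand is nonzero only if three specified points share a cube of side $h$. This has probability $(h/\ell)^{2d}$. By \eqref{eq:uv} and independence of the cubes,
\[
Var(\hth_2)\le C\ell^{-d}\Big(\frac{\ell^{3d}}{h^d}\Big)^2h^{-2d}\Big(\frac h\ell\Big)^{2d}\eps\le\frac{C\eps}{n^3h^{2d}}\le C\{r_n(2)^2+n^{-1}\}.
\]

\emph{Step 5: conclusion.} The first bound of Lemma~\ref{lem:expand} gives
\[
\int_\cE\he+\hth_1+\hth_2-\int_\cE\eta=O_p\{n^{-1/2}+r_n(2)\}.
\]
By Step 2, this also holds in the original experiment. Sum over the classes, and take the difference between the arms. \qed

\subsubsection{Proof of Theorem~\ref{thm:eff}}
In part (i), equation \eqref{eq:threshold} gives $r_n(1)=o(n^{-1/2})$, and $\beta>0$ gives $\delta_\eta\to0$. The remainder in \eqref{eq:linear} is therefore $o_p(n^{-1/2})$. Rotate the roles of the four folds, and weight each estimator by the fraction of the sample in the fold that plays the role of $\mathcal I_1$. The difference between the two arms then has leading term $n^{-1}\sum_iEIF(O_i)$. Inequality \eqref{eq:transfer} carries this expansion to rerandomization.

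In part (ii), equation \eqref{eq:threshold} and Theorems~\ref{thm:reran}, \ref{thm:pairs} and \ref{thm:euclid} give $\sqrt n\,\cR_n(D)\to\infty$ in cases (a), (b) and (c), respectively. \qed

\subsubsection{Proof of Theorem~\ref{thm:repair}}
The lower bound is part of Theorem~\ref{thm:reran}. For the upper bound, apply Steps 1--3 of the proof of Theorem~\ref{thm:pairs} to the paired group, using its size as the Poisson intensity. These steps remain valid. Whether a forced pair receives one coin or two depends only on its own covariates, and each individual is still treated with probability $1/2$.

Choose $h=2^{-J}$ with $\sqrt d\,h\le n^{-1/d}/\log n$ and $h\asymp\min\{h_1,\ n^{-1/d}/\log n\}$. Replace the estimator in Step 4 by
\[
\hth_2=\sum_{\substack{Q\subset\cE\\ Q\text{ is 2-isolated}}}\frac{2\ell^{2d}}{\pi_{Q,2}}\sum_{(i,j)}K_J(X_i,X_j)\,I(A_i=A_j=a)\,U_iV_j,
\]
where the inner sum is over the two orderings of the individuals in $Q$. Whenever the kernel is nonzero, the two individuals receive independent coins. Hence $E\hth_2=\int_\cE uK_Jv$, which is within $C\eps h^s\le Cr_n(1)$ of $\int_\cE uv$. The variance is at most
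\[
C\ell^{-d}\ell^{4d}h^{-2d}(h/\ell)^d\eps\le C\eps/(n^2h^d).
\]
If $h_1\le n^{-1/d}/\log n$, this is at most $Cr_n(1)^2$. Otherwise $\eps\le n^{-(d-2s)/d}(\log n)^{2s+d}$, and the variance is at most $C\eps(\log n)^d/n=o(n^{-1})$.

The unpaired group is a simple randomized sample that is independent of the paired group. Lemma~\ref{lem:cubic} provides an estimator $\hth_3$ from it. By the second bound of Lemma~\ref{lem:expand}, $\int_\cE\he+\hth_1+\hth_2+\hth_3$ estimates $\int_\cE\eta$ with error $O_p\{n^{-1/2}+r_n(1)\}$. Summing over classes and arms proves the rate.

For \eqref{eq:hahn}, put $g=\eta_1+\eta_0$ and use the standard decomposition \citep[see][]{kallus2018,cytrynbaum2026}
\[
\widehat\Delta^{\rm u}=\frac1n\sum_i(\eta_1-\eta_0)(X_i)+\frac2n\sum_i(2A_i-1)\{Y_i-\eta_{A_i}(X_i)\}+\frac1n\sum_i(2A_i-1)g(X_i).
\]
When all conditional treatment probabilities equal $1/2$, the three terms are uncorrelated and the last two have mean zero. The first two contribute exactly the right side of \eqref{eq:hahn} to $n\,Var(\widehat\Delta^{\rm u})$. This proves unbiasedness and the final assertion of the theorem.

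It remains to show that the third term contributes $o(1)$. Its contribution is at most
\[
\frac4nE[\text{number of individuals with independent coins}]+\frac1nE\sum_{\text{pairs }\{i,i^*\}}\{g(X_i)-g(X_{i^*})\}^2.
\]
The first expectation is $O\{n/\log n+n/(\log n)^d\}=o(n)$. For any fixed $\delta>0$, condition \eqref{eq:stable} implies that a cube of diameter at most $\delta/M$ contains at most one individual whose partner is farther away than $\delta$. The number of pairs longer than $\delta$ is therefore bounded as $n\to\infty$. Since $\beta>0$, the function $g$ is uniformly continuous. Letting $n\to\infty$ and then $\delta\to0$ shows that the second term tends to zero. The same argument, without the first term, applies to quasi-stable matching itself. \qed

\end{document}
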